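# The Limits of Short-Term Predictions for Resource Provisioning with an Expected Budget

Claude

*Autonomous unpublished manuscript*

Liu, Comden, Liu, and Yang study how to divide a resource among $T$ time slots with concave revenues when the next $w$ system states are predicted exactly. For i.i.d. states with an unknown distribution, their algorithm CPS meets the budget in expectation, but its revenue guarantee is void when some state is rare. We determine what can be guaranteed for all distributions at once by algorithms that always meet the budget in expectation.

Over all state sets, the optimal fraction of the expected offline revenue is an explicit number $\gamma=1+\omega-e^{\omega-1}+O(1/T)$, where $\omega=w/T$. CPS guarantees at most $\omega$. Few states suffice for the lower bound. With at most $I$ states, base price ratio $\theta$, and curvature constant $c$, the optimal fraction is $\gamma+\Theta(1/\min\{I,\,1+\ln(c\theta)\})$, provided that $T-w\ge4$ and $\omega$ is bounded away from 1. Finally, if consumption must also never exceed a given multiple of the budget, the optimal fraction over all state sets equals the value of a secretary problem with a sliding window.

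**Additional Key Words and Phrases:** Online resource provisioning, lower bounds, unknown distributions, secretary problem

## 1 INTRODUCTION

A sensor with a finite battery must decide how much energy to spend before it knows whether a better channel will appear. Liu et al. [10] model such decisions as concave revenue maximization with a budget and a prediction window. For i.i.d. states with unknown probabilities $p_1,\dots,p_I$, they propose the algorithm CPS. Their Theorem 4.1 shows that CPS meets the budget in expectation and, for every $\epsilon\in(0,1)$, earns at least the fraction

$$\frac{1-\epsilon}{1+\epsilon}\Big(1-\sum_{i=1}^I 2e^{-w\epsilon^2p_i/3}\Big)$$

of the expected offline revenue.

This bound does not depend on the price ratio $\theta$. However, it is negative whenever some $p_i\le 2/w$, and a rare state may carry most of the revenue. We therefore ask *how much revenue can be guaranteed under the same budget condition with no assumption on the probabilities.* Known secretary lower bounds do not answer this question, because an expected budget allows several large expenditures in one run.

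Our contributions, all for i.i.d. states and exact predictions, are the following. Let $D=\min\{I,1+\ln(c\theta)\}$, with $\theta$ and $c$ as in [10].

1. We construct a state set on which no algorithm that meets the budget in expectation guarantees more than $\gamma+40/D$. This holds even if the algorithm is randomized and knows the state set (Section 4.1).
2. We show that $\gamma$ is attainable for all concave revenues. If $T-w\ge4$, then so is $\gamma+\Omega((1-\omega)^4/D)$. Thus the order $1/D$ is tight when $\omega$ is bounded away from 1 (Section 4.2).
3. We characterize the optimal fraction over all state sets when worst-case consumption is also capped. This includes a hard budget (Section 5).

## 2 MOTIVATIONAL EXAMPLE

Take a unit budget and two states with revenues $x$ and $\theta x$ for $x\in[0,1]$. Let the second state have probability $p=\theta^{-1/2}$. CPS assigns a budget of $\omega$ to each window, so it never spends more than $\omega$ in a slot. Its expected revenue is at most $\omega T(1+p\theta)$, while the expected offline revenue is at least $\theta(1-(1-p)^T)$. The quotient tends to $\omega$ as $\theta\to\infty$.

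In contrast, a controller that knows the distribution loses nothing. It can play the conditional mean of the offline decision given the current state. This meets the budget in expectation and, by Jensen's inequality, matches the expected offline revenue. The loss studied in Section 4 is therefore caused by not knowing the distribution.

## 3 PROBLEM FORMULATION

### 3.1 System Model

We use the model of [10], with the budget normalized to 1. Each state $z$ of a finite set $Z$ has a decision space $[0,\delta_z]$ with $\delta_z>0$. Its revenue $R(\cdot,z)$ is concave, increasing, and differentiable, with $R(0,z)=0$.

We say that $Z$ has *parameters* $(I,\theta,c)$ if $|Z|\le I$ and, for some $m>0$ and $M=\theta m$, every state satisfies

$$R'(0,z)\in[m,M],\qquad R'(0,z)\le c\,R(\delta_z,z)/\delta_z .$$

Then $(m/c)x\le R(x,z)\le Mx$. Throughout, $D=\min\{I,1+\ln(c\theta)\}$.

The states $z_1,\dots,z_T$ are i.i.d. with an unknown distribution $\mathbf p$. The window size satisfies $1\le w\le T$. When it chooses $x_t$, the controller knows $z_1,\dots,z_{n_t}$, where

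$$n_t=\min\{t+w-1,T\}.$$

### 3.2 Online Optimization Problem

An algorithm earns $\eta=\sum_tR(x_t,z_t)$. The offline revenue $\eta^*$ is the maximum of this sum subject to $\sum_t x_t\le1$.

A possibly randomized algorithm is *admissible* if $\mathbb E\sum_tx_t\le1$ for every $\mathbf p$ on $Z$. It *guarantees* $\rho$ on $Z$ if $\mathbb E\eta\ge\rho\,\mathbb E\eta^*$ for every $\mathbf p$ on $Z$. An upper limit on $\rho$ is a lower bound on the competitive ratio $1/\rho$.

### 3.3 The Critical Fraction

Let $r\ge1$ be the smallest index with $\sum_{t>r}1/n_t<1$, and let $n_*=n_r$. Define

$$a_t=0\ \ (t<r),\qquad a_r=n_*\Big(1-\sum_{t>r}\frac1{n_t}\Big),\qquad a_t=1\ \ (t>r).$$

Since $\sum_{t\ge r}1/n_t\ge1$, we have $a_r\in(0,1]$. Also $\sum_ta_t/n_t=1$. The *critical fraction* is

$$\gamma=\frac1T\sum_ta_t=\frac{n_*}{T}+\frac1T\sum_{t>r}\Big(1-\frac{n_*}{n_t}\Big).\tag{1}$$

Lemma 1 shows that $\gamma=1+\omega-e^{\omega-1}+O(1/T)$.

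## 4 LOWER BOUND AND ONLINE ALGORITHMS

### 4.1 Lower Bound

**THEOREM 4.1.** *For all $T$, $w$, and $I,\theta,c\ge1$, there is a state set with parameters $(I,\theta,c)$ on which no admissible algorithm guarantees more than $\gamma+40/D$.*

Appendix A contains the proof, which has three steps. We first generate states with geometrically increasing prices by quantizing uniform variables on an unknown interval $[0,b]$. We then average the revenue guarantees over $b$ and charge the main term to the budget constraint at $b=1$. The averaging weights make spending on the best slot seen so far profitable exactly when $n_t>n_*$, whatever prices have been observed. Finally, an uneven quantization keeps the revenue of all slots other than the best at a relative size of $O(1/D)$.

The bound also holds for the wireless revenues $W\log(1+zx/N)$ of [10] at a sufficiently low signal-to-noise ratio, with $D$ replaced by $\min\{I,1+\ln\theta\}$.

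### 4.2 Matching Algorithms

For a set $S$ of slots, let $V(S,b)$ be the optimal revenue from $S$ with budget $b$. Let $y_i(S,b)$ be the share of slot $i$ in the optimal allocation specified in Lemma 3. We omit $b$ when $b=1$, and write $[n]=\{1,\dots,n\}$.

> **ALGORITHM 1.** At slot $t$, play $x_t=a_t\,y_t([n_t])$.

To improve on Algorithm 1, we must save budget under every distribution while losing very little revenue. Assume $T-w\ge4$, and set

$$d=\Big\lfloor\frac{T-w}4\Big\rfloor,\quad \alpha=\frac dT,\quad \sigma=\frac\alpha{16},\quad \kappa=\frac{\alpha}{1024},\quad \varepsilon=\frac{\kappa\alpha}{64D},\quad \zeta=\frac{\varepsilon\alpha}{64}.$$

Call $S$ *tight* if $V(S,1-\sigma)<(1-\kappa)V(S)$. Say that a $d$-element subset $A\subset S$ *crowds* $S$ if

$$S\setminus A\text{ is tight},\qquad \sum_{i\in A}y_i(S)\ge\sigma,\qquad V(S)\le32\,V(S\setminus A).$$

Fix weights $a'_t\in[a_t,1]$ such that $a'_t=a_t$ when $n_t<T/4$, and $\sum_t(a'_t-a_t)/n_t=\alpha\zeta$. They exist by Lemma 4.

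> **ALGORITHM 2.** At slot $t$, let $S=[n_t]$.
>
> 1. If $T-2d\le n_t<T-d$: when $S$ is not tight, play $y_t(S,1-\sigma)$ with probability $\varepsilon$. In all other cases play $y_t(S)$.
> 2. If $T-d\le n_t<T$: draw a uniformly random $d$-element subset $A\subset S$. Play $(1-\kappa/32)\,y_t(S)$ if $A$ crowds $S$, and $y_t(S)$ otherwise.
> 3. At every other slot, play $a'_t\,y_t(S)$.

**THEOREM 4.2.**

1. *On every state set, Algorithm 1 is admissible and guarantees $\gamma$.*
2. *If $T-w\ge4$, then on every state set with parameters $(I,\theta,c)$, Algorithm 2 is admissible and guarantees $\gamma+2^{-37}(1-\omega)^4/D$.*

Appendix B contains the proof. Its second part rests on a dichotomy. If samples are often not tight, rule 1 saves budget cheaply. Otherwise, a collision argument shows that crowding has probability $\Omega(\alpha^2/D)$, so rule 2 saves budget. Crowding also makes smaller samples earn more per slot than larger ones, and this surplus pays for the revenue that rule 2 gives up. Rule 3 spends the savings on earlier slots.

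Neither algorithm needs to know the state set in advance. Letting $D\to\infty$ in Theorem 4.1 shows that $\gamma$ is exactly the best guarantee over all state sets, for every $T$ and $w$.

## 5 BOUNDED OVERDRAFT

Liu et al. also bound the worst-case consumption of CPS [10, Proposition 2]. For $\beta\ge1$, call an admissible algorithm *$\beta$-admissible* if $\sum_tx_t\le\beta$ always holds.

Let $B_1,\dots,B_T$ be independent bits with $\Pr(B_j=1)=1/j$. These are the record indicators of a uniformly random permutation. Let $\tau$ be the last index with $B_\tau=1$. A *record policy* consists of functions $\phi_t(B_1,\dots,B_{n_t})\in[0,1]$. Define $\gamma_\beta$ by the finite linear program

$$\gamma_\beta=\max\Big\{\mathbb E\phi_\tau:\ \mathbb E\sum_t\phi_t\le1,\ \ \sum_t\phi_t\le\beta\text{ always}\Big\}.\tag{2}$$

**THEOREM 5.1.** *For all $T$, $w$, and $\beta\ge1$, some $\beta$-admissible algorithm guarantees $\gamma_\beta$ on every state set. For every $\rho>\gamma_\beta$, there is a finite state set with linear revenues on which no $\beta$-admissible algorithm guarantees $\rho$.*

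Appendix C contains the proof. The algorithm follows a random unit of resource as it passes between slots in successive offline solutions. The transfer times have exactly the law of the records.

Two cases are explicit.

- **$\beta\ge\lceil T/w\rceil$.** Let $\phi_t=a_t$ if $t$ is the last record in $[n_t]$, and $\phi_t=0$ otherwise. This event has probability $1/n_t$, and two such slots are at least $w$ apart. The policy is thus feasible and has value $\gamma$. By Theorems 4.1 and 5.1, $\gamma_\beta=\gamma$.
- **$\beta=1$.** Feasible policies are randomized stopping rules, and Appendix C.2 shows that ranks give no advantage over records. So $\gamma_1$ is the optimal success probability in the sliding-window secretary problem. As $T\to\infty$, it tends to $1/e$ for $w=1$, and to $2-\omega+\ln\omega$ for fixed $\omega\ge1/2$ [6, Theorem 3.4].

**Table 1. Guarantees over All State Sets as $T\to\infty$**

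| Window | CPS (at most) | Optimal, hard budget | Optimal, expected budget |
|---|---|---|---|
| $w=1$ | 0 | 0.368 | 0.632 |
| $w=T/2$ | 0.500 | 0.807 | 0.893 |
| $w=3T/4$ | 0.750 | 0.962 | 0.971 |

## 6 RELATED WORK

The model of [10] builds on inventory-constrained optimization with adversarial inputs [9]. For unknown i.i.d. inputs, near-optimal algorithms are known when each request is small relative to the budget [3]. We make no such assumption.

The closest results concern a hard budget with $w=1$. Correa et al. [2] prove by Ramsey's theorem that $1/e$ is optimal for selecting one value from an unknown distribution. Klimm and Knaack [8] attain $1/e$ for fractional knapsack in random order, using displacement accounting that goes back to [1]. Theorem 5.1 extends these results to concave revenues, windows, and overdraft caps, and its lower bound follows the method of [2]. The secretary problem with a window is studied in [12, 6]. Fischer and Schewior [4] study a different quantitative question. For a single choice from a mixture of $k$ i.i.d. models, they show that the advantage over $1/e$ is of order $k^{-2/3}$, up to a logarithmic factor.

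Two further ideas come from earlier work. Algorithm 1 uses the principle of re-solving on the observed prefix [7]. Uniform samples with a power-law prior on the endpoint are a classical tool in best-choice problems [13, 11, 5]. To our knowledge, the lower bound under an expected budget and the tight $1/D$ rate are new, even for $w=1$.

## 7 CONCLUSION

Under an expected budget, the distribution-free guarantee of CPS can be raised from at most $\omega$ to $1+\omega-e^{\omega-1}+O(1/T)$, and no further. For long horizons with $\omega$ bounded away from 1, limiting the number of states or the price range adds only $\Theta(1/D)$. We have not optimized the constants in this term, and we do not determine its dependence on $1-\omega$ as $\omega\to1$.

## APPENDICES

## A ANALYSIS OF THE LOWER BOUND

### A.1 Lemma 1

**LEMMA 1.** *We have $n_*\ge T/3$ and $\gamma=1+\omega-e^{\omega-1}+O(1/T)$.*

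PROOF. By the definition of $r$, we have $\sum_{n=n_*+1}^T1/n<1$. The arithmetic–harmonic mean inequality gives $\sum_{n=n_*+1}^{3n_*+1}1/n\ge1$. Hence $T\le3n_*$.

If $w=T$, then $\gamma=1$. Otherwise $n_*=r+w-1<T$, because the $w$ slots with $n_t=T$ contribute only $\omega<1$ to $\sum_t1/n_t$. The definition of $r$ gives

$$\omega+\sum_{n=n_*+1}^{T-1}\frac1n<1\le\omega+\sum_{n=n_*}^{T-1}\frac1n .$$

Thus $n_*/T=e^{\omega-1}+O(1/T)$. Substitute this into $\gamma=(T-r+a_r)/T$. ∎

### A.2 Lemma 2

Let $U_1,\dots,U_T$ be independent and uniform on $(0,1]$, with maximum $U^*$.

**LEMMA 2.** *Let $Y$ be a bounded random variable with $\mathbb E[Y\mid U^*\le b]\ge0$ for all $b\in(0,1]$. If $h\ge0$ is nonincreasing and $\mathbb Eh(U^*)<\infty$, then $\mathbb E[Yh(U^*)]\ge0$.*

PROOF. Write $h(U^*)=\int_0^\infty\mathbf 1\{h(U^*)>s\}\,ds$. Up to a null set, each event in the integrand has the form $\{U^*\le b\}$. Apply Fubini's theorem. ∎

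### A.3 Proof of Theorem 4.1

*The instance.* Let $L=\lfloor D\rfloor$. First consider states $1,\dots,L$ with $\delta_i=1$ and $R(x,i)=v_ix$, where $v_i=Me^{i-L}$. Generate the states by

$$z_t=\big\lceil L\,U_t^{n_*/2}\big\rceil .$$

Thus $z_t\le j$ exactly when $U_t\le b_j:=(j/L)^{2/n_*}$. Let $\tau$ be the index of $U^*$, and let $J=z_\tau$. Then $\eta^*=v_J$.

Fix an admissible algorithm that guarantees $\rho$, and let $X=\sum_tx_t$. Conditional on $U^*\le b$, the states are still i.i.d. Hence Lemma 2 applies to both $Y=\eta-\rho v_J$ and $Y=1-X$.

*Averaging.* Let $g(u)=(n_*/T)u^{n_*-T}$, and let $Q$ be the probability measure with density $g(U^*)$. Then $Q(U^*\le u)=u^{n_*}$, so $Q(J=i)=(2i-1)/L^2$.

Both $g(U^*)/v_J$ and $g(U^*)e^{1-J}$ are nonincreasing in $U^*$. Lemma 2 therefore gives

$$\rho\le\mathbb E_Q[\eta/v_J],\qquad \mathbb E_Q[Xe^{1-J}]\le\mathbb E_Q[e^{1-J}].$$

Split $\eta$ among slot $\tau$, the other slots in state 1, and the remaining slots. Using $x_t\le1$ for the last group, we obtain

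$$\rho\le\mathbb E_Q[x_\tau]+\mathbb E_Q[e^{1-J}]+\mathbb E_Q\sum_{t\ne\tau:\,z_t\ge2}e^{z_t-J}.\tag{3}$$

*The main term.* Let $C_t$ be the event that $U_t$ is the largest of $U_1,\dots,U_{n_t}$. The decision $x_t$ depends only on these variables and on independent random bits. Integrating out the other $T-n_t$ variables gives

$$\mathbb E_Q[x_t\mathbf 1\{\tau=t\}]=\frac{n_*}T\,\mathbb E\big[x_t\mathbf 1_{C_t}U_t^{\,n_*-n_t}\big].$$

For $t\le r$, the power of $U_t$ is at most 1, so the last expectation is at most $\mathbb Ex_t$. For $t>r$, the power is at least 1. Since $x_t\le1$, the expectation is then at most

$$\mathbb Ex_t+\mathbb E\big[\mathbf 1_{C_t}(U_t^{\,n_*-n_t}-1)\big]=\mathbb Ex_t+\frac1{n_*}-\frac1{n_t}.$$

Sum over $t$ and use $\mathbb EX\le1$. By (1), $\mathbb E_Q[x_\tau]\le\gamma$.

*The error terms.* The second term of (3) is at most $L^{-2}\sum_{i\ge1}(2i-1)e^{1-i}\le4/L^2$.

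For the third term, condition on $\tau$ and $U^*$. Under $Q$, the other variables are then uniform on $(0,U^*)$. For $2\le j\le J$, each of them yields state $j$ with probability at most

$$1-\frac{b_{j-1}}{b_j}\le\frac2{n_*}\ln\frac j{j-1}\le\frac3{n_*j}\le\frac9{Tj},$$

where the last step uses Lemma 1. Since $i/j\le1+(i-j)/2$ for $2\le j\le i$, the third term is at most

$$\sum_{i=2}^L\frac{2i}{L^2}\sum_{j=2}^i\frac9je^{j-i}\le\frac{18(L-1)}{L^2}\sum_{s\ge0}\Big(1+\frac s2\Big)e^{-s}\le\frac{37(L-1)}{L^2}.$$

Therefore

$$\rho\le\gamma+\frac{37L-33}{L^2}\le\gamma+\frac{40}{L+1}<\gamma+\frac{40}D.\tag{4}$$

*The parameters.* We have $L\le I$ and $v_1\ge M/(c\theta)=m/c$. For each state with $v_i<m$, replace its revenue by

$$v_ix+(m-v_i)\,\xi\,(1-e^{-x/\xi}),\qquad \xi>0 .$$

This function is concave, has base price $m$, and is at least $m/c$ at $x=1$. The new state set thus has parameters $(I,\theta,c)$.

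Suppose every revenue function changes by at most $\xi'$. Admissibility is unaffected, and both $\eta$ and $\eta^*$ change by at most $T\xi'$. Since $\eta^*\ge v_1$, a guarantee $\rho$ on the new set gives the guarantee $\rho-(1+\rho)T\xi'/v_1$ on the linear set. The last inequality in (4) is strict, so a sufficiently small $\xi$ proves the theorem. ∎

The same perturbation argument applies to $W\ln(1+v_ix/W)$ with $W$ large and $L=\lfloor\min\{I,1+\ln\theta\}\rfloor$. This proves the remark on wireless revenues.

## B PERFORMANCE ANALYSIS FOR ALGORITHMS 1 AND 2

### B.1 Lemma 3

**LEMMA 3.** *Optimal allocations can be chosen so that:*

1. *$y_i(S,b)$ depends only on $b$, $z_i$, and the multiset of states in $S$;*
2. *$\sum_{i\in S}y_i(S,b)=\min\{b,\sum_{i\in S}\delta_{z_i}\}$;*
3. *$y_i(S',b)\le y_i(S,b)$ whenever $i\in S\subset S'$.*

PROOF. For $\lambda\ge0$, the maximizers of $R(x,z)-\lambda x$ form an interval $[q_z^-(\lambda),q_z^+(\lambda)]$. If $\lambda<\lambda'$, then $q_z^+(\lambda')\le q_z^-(\lambda)$. Hence the vectors

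$$\big((1-s)q_z^-(\lambda)+s\,q_z^+(\lambda)\big)_{z\in Z},\qquad\lambda\ge0,\ s\in[0,1],$$

form a chain in the coordinatewise order. By the KKT conditions, some member of the chain induces an optimal allocation on $S$ with the total in part 2. Comparable allocations with equal totals coincide, which gives part 1.

For part 3, the restriction of $y(S',b)$ to $S$ comes from the same chain, and its total is at most that of $y(S,b)$. ∎

The set function $V$ is monotone and subadditive. Let $f_n=\mathbb EV([n])/n$, so that $\mathbb E\eta^*=Tf_T$. If $t\le n$ and $q\ge0$ is a symmetric function of $z_1,\dots,z_n$, then part 1 gives

$$\mathbb E[q\,y_t([n],b)]\le\frac{b\,\mathbb Eq}n,\qquad \mathbb E[q\,R(y_t([n],b),z_t)]=\frac{\mathbb E[q\,V([n],b)]}n.\tag{5}$$

Restricting the optimal allocation on $[n']$ to $[n]$ shows that $f_n\ge f_{n'}$ for $n\le n'$.

### B.2 Lemma 4

**LEMMA 4.** *If $T-w\ge4$, then $a_t=1$ whenever $T-2d\le n_t<T$, and the weights $a'_t$ exist.*

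PROOF. Such a slot has $n_t\ge T/2$. Hence $\sum_{j\ge t}1/n_j\le\omega+4d/T\le1$, which implies $a_t=1$.

Since $\alpha\zeta\le\alpha^2$, the weights $a'_t$ exist if $\sum_{t:\,n_t\ge T/4}1/n_t\ge1+\alpha^2$. If $w\ge T/4$, this sum is at least $\omega-\ln\omega\ge1+(1-\omega)^2/2$. If $w<T/4$, it is at least $\ln\frac{4(T+1)}{T+3}\ge\ln3>1+1/16$, because $T\ge5$. Both bounds suffice, as $\alpha\le(1-\omega)/4$. ∎

### B.3 Lemma 5

**LEMMA 5.** *Suppose $[k]$ is tight with probability at least $3/4$. Then there are at most $D$ fixed intervals of the form $[v,31v]$ such that, with probability at least $1/2$, the set $[k]$ is tight and $V([k])$ lies in one of them.*

PROOF. Suppose first that $D=1+\ln(c\theta)$. The optimal allocation on a tight set uses more than $1-\sigma\ge1/2$ of the budget. Its value therefore lies in $[m/(2c),M]$. This range is covered by $\lceil\log_{31}(2c\theta)\rceil\le D$ intervals.

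Now suppose that $D=I$. Choose $\mu\ge0$ with

$$\Pr(V([k])<\mu)\le1/8\le\Pr(V([k])\le\mu).$$

Let $\nu=\max\{\mu,\max_{i\le k}V(\{i\})\}$. This variable takes at most $I$ values, and $V([k])\ge\nu$ with probability at least $7/8$.

Scan the slots of $[k]$ in order. Close the current block as soon as its value $V$ exceeds $\mu$, and start a new one. By subadditivity, a closed block has value at most $2\nu$. The unfinished block has value at most $\nu$. Thus $V([k])>31\nu$ requires at least 16 closed blocks.

Given the earlier blocks, the next block consists of fresh i.i.d. states. It closes within $[k]$ with probability at most $\Pr(V([k])>\mu)\le7/8$. Since $(7/8)^{16}<1/8$, we have $V([k])\in[\nu,31\nu]$ with probability at least $3/4$. Intersect this event with tightness. ∎

### B.4 Lemma 6

**LEMMA 6.** *Let $T-2d\le k<T-d$, and suppose $[k]$ is tight with probability at least $3/4$. Then any fixed $d$-element subset of $[k+d]$ crowds $[k+d]$ with probability at least $\alpha^2/(128D)$.*

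PROOF. Call a $k$-element set *good* if it is tight and its value lies in an interval from Lemma 5. Its *class* is the first such interval.

Partition $S=[k+d]$ into $S_0,A_1,A_2$ with $|A_1|=|A_2|=d$. For $j=1,2$, let $S_j=S_0\cup A_j$ and $Y_j=\sum_{i\in A_j}y_i(S_j)$. A good set uses at least half the budget, so symmetry gives

$$\mathbb E[Y_j\mathbf 1\{S_j\text{ good}\}]\ge\frac dk\cdot\frac12\cdot\frac12\ge\frac\alpha4.$$

Let $E_j$ be the event that $S_j$ is good and $Y_j\ge\alpha/8=2\sigma$. Since $Y_j\le1$, we get $\Pr(E_j)\ge\alpha/8$.

Condition on the states in $S_0$. Let $q_\ell$ be the conditional probability that $E_1$ holds and $S_1$ has class $\ell$. The batches $A_1$ and $A_2$ are independent and identically distributed. By the Cauchy–Schwarz and Jensen inequalities,

$$\Pr(E_1,\ E_2,\text{ equal classes})=\mathbb E\sum_\ell q_\ell^2\ge\frac{\Pr(E_1)^2}D\ge\frac{\alpha^2}{64D}.$$

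On this event, $S_1$ and $S_2$ are tight, and

$$V(S)\le V(S_1)+V(S_2)\le32\min\{V(S_1),V(S_2)\}.$$

By Lemma 3, passing from $S_1$ to $S$ does not decrease the total allocation and does not increase the share of $S_0$. Hence $y(S)$ gives at least $2\sigma$ to $A_1\cup A_2$. One of the two batches receives at least $\sigma$ and therefore crowds $S$. The lemma follows by symmetry. ∎

### B.5 Proof of Theorem 4.2

Concavity gives $R(ax,z)\ge aR(x,z)$ for $a\in[0,1]$. By (5), playing $a\,y_t([n_t])$ costs at most $a/n_t$ and earns at least $af_{n_t}\ge af_T$ in expectation. Summing with $a=a_t$ proves part 1.

For part 2, take each $k$ with $T-2d\le k<T-d$. Pair the slot that has $n_t=k$ with the slot that has $n_t=k+d$. These $d$ pairs are exactly the slots governed by rules 1 and 2. All of them have $a_t=1$, by Lemma 4.

Fix a pair, and let $S=[k+d]$. Let $h$ be $\kappa/32$ times the fraction of $d$-element subsets that crowd $S$. This is a symmetric function of the states in $S$.

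*Consumption.* By (5), the expected consumption of the pair is at most

$$\frac{1-\varepsilon\sigma\Pr([k]\text{ not tight})}k+\frac{1-\mathbb Eh}{k+d}.$$

If $\Pr([k]\text{ not tight})\ge1/4$, the first numerator is at most $1-\varepsilon\sigma/4=1-\zeta$. Otherwise, Lemma 6 gives $\mathbb Eh\ge\kappa\alpha^2/(4096D)=\zeta$.

In both cases the pair saves at least $\zeta/T$ relative to $1/k+1/(k+d)$. The $d$ pairs save at least $\alpha\zeta$, which covers the increase from $a_t$ to $a'_t$. Thus Algorithm 2 is admissible.

*Revenue.* For any $A$, the allocation $y(S)$ earns at most $V(S\setminus A)$ on $S\setminus A$. If $A$ crowds $S$, it spends at most $1-\sigma$ there. It then earns at most

$$(1-\kappa)V(S\setminus A)\le V(S\setminus A)-\frac\kappa{32}V(S).$$

Average over $A$ and take expectations. This gives

$$k f_{k+d}\le kf_k-\mathbb E[hV(S)].\tag{6}$$

By (5), the first slot of the pair earns at least $(1-\varepsilon\kappa)f_k$ in expectation. By (5) and (6), the second earns at least

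$$f_{k+d}-\frac{\mathbb E[hV(S)]}{k+d}\ge2f_{k+d}-f_k .$$

Since $f_k\le Tf_T/k\le2f_T$, the pair earns at least $2f_T-2\varepsilon\kappa f_T$.

The increased weights satisfy $\sum_t(a'_t-a_t)\ge\alpha\zeta T/4$. Summing over all slots yields

$$\frac{\mathbb E\eta}{\mathbb E\eta^*}\ge\gamma+\frac{\alpha\zeta}4-2\alpha\varepsilon\kappa=\gamma+\frac{\alpha\zeta}8=\gamma+\frac{\alpha^4}{2^{25}D}.$$

Finally, $T-w\ge4$ implies $\alpha\ge(1-\omega)/8$. ∎

## C ANALYSIS FOR BOUNDED OVERDRAFT

### C.1 Lemma 7

Distribute any unused budget evenly, by setting

$$u_i(S)=y_i(S)+\frac{1-\sum_{j\in S}y_j(S)}{|S|}.$$

These shares sum to 1. By Lemma 3, they are symmetric and do not increase as $S$ grows.

Given the states, define a random token as follows. It starts at slot 1, and $B_1=1$. When slot $j\ge2$ is added, a token at slot $i$ stays with probability $u_i([j])/u_i([j-1])$. Otherwise it moves to slot $j$. Let $B_j$ indicate a move.

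By induction, the token is at slot $i$ after step $j$ with probability $u_i([j])$. Its final position is $\tau$, the last index with $B_\tau=1$.

**LEMMA 7.** *Let a fixed set $S$ of $n$ labeled items, each with a state, arrive in uniformly random order. For every item $i$ and bit string $\mathbf b$,*

$$\Pr\big((B_1,\dots,B_n)=\mathbf b,\ \text{the token ends at item }i\big)=\Pi_n(\mathbf b)\,u_i(S),$$

*where $\Pi_n$ is the law of independent bits with means $1,1/2,\dots,1/n$.*

PROOF. We use induction on $n$. The case $n=1$ is immediate. Let $\mathbf b'$ consist of the first $n-1$ bits of $\mathbf b$.

If $b_n=0$, the last item is some $j\ne i$. Each such $j$ contributes $\frac1n\Pi_{n-1}(\mathbf b')u_i(S)$. The total is $\frac{n-1}n\Pi_{n-1}(\mathbf b')u_i(S)$, as required.

If $b_n=1$, the last item is $i$. Summing over the previous holder gives

$$\frac1n\Pi_{n-1}(\mathbf b')\sum_{j\ne i}\big(u_j(S\setminus\{i\})-u_j(S)\big)=\frac1n\Pi_{n-1}(\mathbf b')\,u_i(S).\qquad∎$$

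### C.2 Proof of Theorem 5.1

*The algorithm.* Extend each revenue function as a constant beyond $\delta_z$. This preserves concavity, and any excess resource is simply left unspent. Take an optimal policy $\phi$ in (2), apply it to the token's bits, and play

$$x_t=\mathbb E[\phi_t(B_1,\dots,B_{n_t})\mid z_1,\dots,z_T].$$

This quantity depends only on $z_1,\dots,z_{n_t}$, so the algorithm is online. Clearly $\sum_tx_t\le\beta$. Given their multiset, i.i.d. states arrive in uniformly random order. Lemma 7 therefore gives $\mathbb E\sum_tx_t\le1$.

Write $u_t=u_t([T])$ and $\mathbf z=(z_1,\dots,z_T)$. When $u_t>0$, we have $x_t\ge u_t\,\mathbb E[\phi_t\mid\tau=t,\mathbf z]$. Concavity then gives

$$\eta\ge\mathbb E\Big[\phi_\tau\,\frac{R(u_\tau,z_\tau)}{u_\tau}\ \Big|\ \mathbf z\Big].$$

By Lemma 7, the two factors are independent given the multiset of states. Their conditional means are $\gamma_\beta$ and $\sum_tR(u_t,z_t)=\eta^*$. Hence $\mathbb E\eta\ge\gamma_\beta\,\mathbb E\eta^*$.

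*The lower bound.* Fix $\xi>0$, $K>1$, and an integer $L>T^2$. Take states $1,\dots,N$ with $\delta_i=1$ and $R(x,i)=K^ix$. Consider a $\beta$-admissible algorithm that guarantees $\rho$. Averaging over its random bits makes it deterministic and preserves both properties.

Round its decisions down to multiples of $\xi$. For each $n\le T$, color every $n$-element set of states by the rounded decisions at all slots with $n_t=n$, under all $n!$ orderings of the set.

Apply the finite Ramsey theorem successively for each $n$. If $N$ is large enough in terms of $T$, $\xi$, and $L$, some set $Z'$ of $L+1$ states is monochromatic for all these colorings. On sequences of distinct states from $Z'$, the rounded decision at slot $t$ is thus a function $\chi_t$ of the relative order of the first $n_t$ states.

Evaluate $\chi$ on a uniformly random permutation, with record indicators $B_j$ and maximum at $\tau$. Then $\sum_t\chi_t\le\beta$. Under the uniform distribution on $Z'$, all states are distinct with probability at least $1-T^2/L$. Admissibility therefore gives $(1-T^2/L)\,\mathbb E\sum_t\chi_t\le1$.

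The sequential relative ranks of a random permutation are independent. Hence

$$\phi_t=(1-T^2/L)\,\mathbb E[\chi_t\mid B_1,\dots,B_T]$$

depends only on $B_1,\dots,B_{n_t}$ and is feasible in (2). Since $\tau$ is a function of the bits, $\mathbb E\chi_\tau\le\gamma_\beta/(1-T^2/L)$.

Now give the highest state of $Z'$ probability $\pi=K^{-1/2}$, and spread the remaining probability evenly over the other $L$ states. Normalize the highest price to 1. Then $\mathbb E\eta^*\ge T\pi(1-\pi)^{T-1}$, and the lower states contribute at most $T/K=T\pi^2$ to $\eta$.

Condition on slot $t$ having the highest state. All states are then distinct except with probability at most $T\pi+T^2/L$. When they are distinct, their order is uniform subject to $\tau=t$. Summing over $t$ gives

$$\rho\le\frac{\mathbb E\chi_\tau+\xi+(T+1)\pi+T^2/L}{(1-\pi)^{T-1}} .$$

Substitute the bound on $\mathbb E\chi_\tau$. The resulting expression does not depend on the algorithm, and it tends to $\gamma_\beta$ as $\xi\to0$ and $K,L\to\infty$. ∎
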